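\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\proj}{\mathbf{proj}}
\newcommand{\conv}{\mathbf{conv}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\W}{\mathcal W}
\newcommand{\U}{\mathcal U}
\newcommand{\X}{\mathcal X}

\title{Proper Pareto Optimality of the Limits of the Accelerated Gradient Method for Multiobjective Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
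The multiobjective inertial system with vanishing damping (MAVD) and the multiobjective accelerated gradient method (MAG) are known to converge to weakly Pareto optimal solutions. We ask which solutions they select. For both, we prove that a regular Pareto point at which some objective has weight zero can be the limit only if the motion stops there in finite time or an explicit eigenvector condition holds. For the algorithm, we deduce that on a generic regular strongly convex problem the limit is properly Pareto optimal for an open set of starting points of full measure. Genericity holds both in the sense of Baire and for every Gaussian measure of full support. The effect is due to momentum: on an open dense set of the same problems, steepest descent converges to an improper point from a nonempty open set of starting points.
\end{abstract}

\section{Introduction}
Let $m\ge2$ and let $f_1,\dots,f_m:\R^n\to\R$ be smooth and convex. We study the problem
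\begin{equation}\label{MOP}
\min_{x\in\R^n}F(x):=(f_1(x),\dots,f_m(x)).\tag{MOP}
\end{equation}
Its weakly Pareto optimal solutions are the minimizers of the convex combinations $\sum_i\lambda_if_i$. Those obtained with all $\lambda_i>0$ are the \emph{properly} Pareto optimal solutions of Geoffrion \cite{geoffrion}. At any other Pareto point, some objective can be improved at a cost to the others that is arbitrarily small in comparison. Strong convexity makes every weakly Pareto optimal point Pareto optimal, but it does not remove these improper points.

First-order methods for \eqref{MOP} do not fix the weights in advance. With $C(x):=\conv\{\nabla f_1(x),\dots,\nabla f_m(x)\}$, the steepest descent method of Fliege and Svaiter \cite{fliege} with constant step reads
\begin{equation}\label{MSD}
x_{k+1}=x_k-s\,\proj_{C(x_k)}(0).\tag{MSD}
\end{equation}
Tanabe et al.\ \cite{tanabe} obtained an accelerated method with rate $O(1/k^2)$ for a merit function. Sonntag and Peitz \cite{sp1,sp2} introduced the system
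\begin{equation}\label{MAVD}
\frac\alpha t\dot x(t)+\proj_{C(x(t))+\ddot x(t)}(0)=0\tag{MAVD}
\end{equation}
and, with $\beta_k=\frac{k-1}{k+2}$ and $x_1=x_0$, the algorithm
\begin{equation}\label{MAG}
\left\{\begin{aligned}
y_k&=x_k+\beta_k(x_k-x_{k-1}),\\
x_{k+1}&=y_k-s\,\proj_{C(y_k)}\Big(\frac1s(y_k-x_k)\Big).
\end{aligned}\right.\tag{MAG}
\end{equation}
They proved convergence of the trajectories for $\alpha>3$. Following the scalar results \cite{jang,bot}, Yin \cite{yin} proved convergence for $\alpha=3$, and for \eqref{MAG} with the generalized momentum factors of \cite{tanabe2},
\begin{equation}\label{GM}
\beta_k=\frac{t_k-1}{t_{k+1}},\quad t_1=1,\quad t_{k+1}=\sqrt{t_k^2-at_k+b}+\frac12,\quad a\in[0,1),\ b\in\Big[\frac{a^2}4,\frac14\Big].
\end{equation}
Point convergence has since been obtained for composite problems by Huang \cite{huang} and for a Hessian-damped flow by Jiang and Luo \cite{jiang}. These results identify the limit as weakly Pareto optimal. Once a limit is known to exist, one can ask for more:
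\begin{itemize}
\item \textit{When can \eqref{MAVD} or \eqref{MAG} converge to an improper point?}
\item \textit{Does momentum change the kind of solution that is typically found?}
\end{itemize}

Counting dimensions does not settle these questions. For a regular strongly convex problem, the Pareto set is a curved simplex \cite{hamada} and the improper points form only its boundary. Nevertheless, we show that \eqref{MSD} typically sends an open set of starting points to this boundary. Improper points are also Lyapunov stable, so the stable manifold argument for the avoidance of saddles \cite{lee} does not apply. Properness can be enforced by changing the ordering cone, as in \cite{wu}, but we know of no earlier result in which it comes from inertia.

The closest ideas come from mechanics. The system \eqref{MAVD} behaves like an oscillator with a position-dependent dry friction. For a fixed friction law, Adly, Attouch and Cabot \cite{aac} proved that interior equilibria are reached in finite time, and Cabot \cite{cabot} studied finite-time versus exponential convergence at boundary equilibria. Here the friction acts in at most $m-1$ directions, and our aim is to show that the boundary is avoided altogether. Our contributions are the following.
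\begin{itemize}
\item \textbf{Improper limits.} If \eqref{MAVD} with any $\alpha>0$, or \eqref{MAG} with \eqref{GM} and $s<1/L$, converges to a regular improper point, then it stops in finite time or the point is resonant in the sense of Definition~\ref{def:reg} (Theorems~\ref{thm:cont} and~\ref{thm:disc}). Here $L$ is a Lipschitz constant of the gradients. The discrete result holds for every limiting momentum above a threshold, which cannot be lowered.
\item \textbf{Generic properness.} For a generic regular strongly convex problem, the limit of \eqref{MAG} is properly Pareto optimal for an open set of starting points of full measure (Theorem~\ref{thm:main}). This is our main result. Corollary~\ref{cor:quad} is a version for a given quadratic problem.
\item \textbf{Separation from steepest descent.} For \eqref{MSD}, this conclusion fails on an open dense set of problems (Theorem~\ref{thm:MSD}).
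\end{itemize}
Section~\ref{sec:pre} contains the definitions and a positivity lemma used in both settings. Section~\ref{sec:dyn} treats the dynamical system and Section~\ref{sec:alg} the algorithm.

\section{Preliminary}\label{sec:pre}
\subsection{Notation}
Inequalities between vectors are componentwise, $\Delta^m$ is the unit simplex, and $\Pi_T$ is the orthogonal projector onto a subspace $T$. We write $f_\theta:=\sum_i\theta_if_i$, and $G(x)$ for the $n\times m$ matrix with columns $\nabla f_i(x)$. Thus $C(x)=G(x)\Delta^m$. For $E:\R^n\to\R^m$, $\|E\|_{C^l}$ is the largest supremum norm of the derivatives of order at most $l$ of its components. The symbol $\asymp$ means comparable up to positive constants.

\subsection{Assumption}
\begin{assum}\label{A1}
Each $f_i$ is of class $C^2$, and $0\preceq\nabla^2f_i\preceq L\,\Id$ on $\R^n$.
\end{assum}
\begin{assum}\label{A2}
There is $\mu>0$ such that $\nabla^2f_i\succeq\mu\,\Id$ on $\R^n$ for all $i$.
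\end{assum}
Assumption~\ref{A1} is in force throughout. Assumption~\ref{A2} is used only where stated.

\subsection{Proper Pareto optimality}
\begin{definition}[\cite{geoffrion}]
A Pareto optimal point $z$ is \emph{proper} if there is $M>0$ such that, whenever $f_i(x)<f_i(z)$, some $j$ satisfies $f_i(z)-f_i(x)\le M(f_j(x)-f_j(z))$. Otherwise it is \emph{improper}.
\end{definition}
For convex objectives, $z$ is proper if and only if it minimizes $f_\lambda$ for some $\lambda\in\Delta^m$ with $\lambda>0$ \cite[Theorem 2]{geoffrion}.

\begin{definition}\label{def:reg}
Let $G(z)\lambda=0$ with $\lambda\in\Delta^m$. We call $z$ \emph{regular} if $\nabla f_1(z),\dots,\nabla f_m(z)$ are affinely independent and $H:=\nabla^2f_\lambda(z)\succ0$. In this case put
\[
A:=G(z),\quad I:=\{i:\lambda_i>0\},\quad T:=\{\nabla f_i(z):i\in I\}^\perp,\quad H_T:=\Pi_TH|_T .
\]
A regular point is \emph{resonant} if $H_T$ has an eigenvector orthogonal to all $m$ gradients $\nabla f_i(z)$.
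\end{definition}
At a regular point the multiplier $\lambda$ is unique and $z$ is the only minimizer of $f_\lambda$. Hence $z$ is Pareto optimal, and it is improper exactly when $|I|<m$. Regularity requires $m\le n+1$, and it gives $c>0$ such that
\begin{equation}\label{aff}
\|G(x)\nu\|\ge c\|\nu\|\qquad\text{for $x$ near $z$ and }\textstyle\sum_i\nu_i=0.
\end{equation}
For example, two strongly convex objectives with distinct minimizers have only regular Pareto points. The improper ones are the two minimizers, and the minimizer of $f_1$ is resonant when an eigenvector of $\nabla^2f_1$ is orthogonal to $\nabla f_2$ there.

\begin{lemma}\label{lem:B}
Let $z$ be regular. Then $\ker A=\R\lambda$, and the map $Bq:=\Pi_T\sum_{i\notin I}q_i\nabla f_i(z)$ from $\R^{m-|I|}$ to $T$ is injective. If $A^\top\xi\ge0$, then $\xi\in T$ and $B^\top\xi=(\ip{\nabla f_i(z)}\xi)_{i\notin I}\ge0$.
\end{lemma}
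\begin{proof}
If $A\nu=0$, apply \eqref{aff} to $\nu-(\sum_i\nu_i)\lambda$ to get $\nu\in\R\lambda$. If $Bq=0$, then $q$ extends to an element of $\ker A$, so $q=0$. The last claim follows from $\lambda^\top A^\top\xi=0$.
\end{proof}
Thus $z$ is resonant if and only if $\ker B^\top$ contains an eigenvector of $H_T$.

\subsection{A positivity lemma}
The next lemma is a matrix variant of the Pringsheim--Landau theorem. Transform arguments of this type are classical in oscillation theory \cite{gyori}.
\begin{lemma}\label{lem:pos}
Let $p,q$ be $\R^\ell_+$-valued measures on $[0,\infty)$ whose transforms $\hat p(\zeta)=\int e^{\zeta\tau}dp(\tau)$ and $\hat q(\zeta)=\int e^{\zeta\tau}dq(\tau)$ are finite for $\zeta<0$. Let $S$ and $U$ be real analytic on $\R$, with $S(\zeta)$ symmetric positive definite for every $\zeta\in\R$. Suppose that
\begin{equation}\label{PSQ}
\hat p(\zeta)+S(\zeta)\hat q(\zeta)=U(\zeta)
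\end{equation}
for $\zeta<0$. Then, for all $\zeta\in\R$, both transforms are finite, \eqref{PSQ} holds, and $\|\hat q(\zeta)\|\le\|S(\zeta)^{-1}\|\,\|U(\zeta)\|$.
\end{lemma}
\begin{proof}
Let $\zeta_0\ge0$ be the supremum of the points at which both transforms are finite. By analyticity, \eqref{PSQ} holds for $\zeta<\zeta_0$. Suppose $\zeta_0<\infty$, and let a subscript $l$ denote the $l$th Taylor coefficient at $\zeta\in[\zeta_0-1,\zeta_0)$. There are $K,\kappa>0$, independent of $\zeta$, with $\|S_l\|,\|U_l\|\le K\kappa^l$ and $\|S_0^{-1}\|\le K$. We have
\[
\hat p_l+S_0\hat q_l=U_l-\sum_{j<l}S_{l-j}\hat q_j,\qquad \hat p_l\ge0,\quad\hat q_l\ge0.
\]
Take the inner product with $\hat q_l$ and discard $\ip{\hat p_l}{\hat q_l}\ge0$. This gives
\[
\kappa^{-l}\|\hat q_l\|\le K^2\Big(1+\sum_{j<l}\kappa^{-j}\|\hat q_j\|\Big).
\]
By induction the bracket is at most $(1+K^2)^l$. Hence $\|\hat q_l\|$ and $\|\hat p_l\|$ are $O(\kappa^l(1+K^2)^l)$. For $h=1/(2\kappa(1+K^2))$, Tonelli's theorem shows that $\hat q(\zeta+h)=\sum_l\hat q_lh^l$ is finite, and likewise for $\hat p$. Taking $\zeta>\zeta_0-h$ gives a contradiction. The final estimate follows by pairing \eqref{PSQ} with $\hat q(\zeta)$.
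\end{proof}

\section{Dynamical system}\label{sec:dyn}
Let $\alpha>0$. A solution of \eqref{MAVD} is a $C^1$ curve on $[1,\infty)$, with locally absolutely continuous derivative, that satisfies the equation almost everywhere. By the projection theorem, for almost every $t$,
\begin{equation}\label{ode}
\ddot x+\frac\alpha t\dot x+G(x)\theta=0,\qquad\theta(t)\in\operatorname*{arg\,max}_{\theta\in\Delta^m}\ip{G(x(t))\theta}{\dot x(t)}.
\end{equation}
As in \cite{sp2,yin}, the energies $\W_i:=f_i(x)+\frac12\|\dot x\|^2$ therefore satisfy $\dot\W_i\le-\frac\alpha t\|\dot x\|^2$.

Throughout this section, $x(t)$ converges to a regular point $z$. Then $\|\dot x\|^2$ has a limit and $\int_1^\infty\|\dot x\|^2dt/t<\infty$. Hence $\dot x\to0$ and
\begin{equation}\label{above}
\W_i(t)\ge f_i(z)\qquad\text{for all $i$ and $t$.}
\end{equation}
Define $\rho\ge0$ by $\rho^2:=\sum_i\lambda_i(\W_i-f_i(z))$. It is nonincreasing, and $\rho\asymp\|x-z\|+\|\dot x\|$ for large $t$ because $H\succ0$. For large $t$, \eqref{aff} and \eqref{ode} determine $\theta(t)$, which is therefore measurable.

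\subsection{Convergence of the weights}
The first half of the following proof adapts the finite-time argument of \cite{aac} to the directions in which the friction acts.
\begin{lemma}\label{lem:weights}
For almost all large $t$, we have $\|\theta(t)-\lambda\|+\|\ddot x(t)\|=O(\rho(t))$.
\end{lemma}
\begin{proof}
Let $D(t)$ have columns $\nabla f_i(x(t))-\nabla f_\lambda(x(t))$, and put $u:=D^\top\dot x$. Since $D\lambda=0$, we have $u\in\lambda^\perp=\operatorname{range}A^\top$. Write $u=A^\top w$ with $w\in\operatorname{range}A$. By \eqref{ode}, $\theta$ maximizes $\ip{\theta}{u}=\ip{A\theta}w$ over $\Delta^m$. Since $D\to A$ and $\dot D=O(\|\dot x\|)$, we have $\dot u=-A^\top A\theta+o(1)$, that is, $\dot w=-A\theta+o(1)$.

Let $\mathcal K:=A\R_+^m$ and $w_+:=\proj_{\mathcal K}(w)$. The polytope $C(z)$ contains $0$, so it contains all elements of $\mathcal K$ of norm at most some $c_1>0$. The vector $w-w_+$ is polar to $\mathcal K$. Hence, when $w_+\ne0$,
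\[
\ip{w_+}{A\theta}\ge\ip w{A\theta}\ge\Big\langle w,c_1\frac{w_+}{\|w_+\|}\Big\rangle=c_1\|w_+\|.
\]
Thus $\frac d{dt}\frac12\|w_+\|^2=\ip{w_+}{\dot w}\le-\frac{c_1}2\|w_+\|$ for large $t$, and $w_+$ vanishes after a finite time.

From then on $u\le0$. As $\lambda^\top u=0$, we have $\max_iu_i=0$. If $\theta_i(t)>0$, then $u_i$ takes its maximal value $0$ at time $t$, so $\ip\theta{\dot u}=0$ almost everywhere. Put $\nu:=\theta-\lambda$. Then $D\theta=G(x)\nu$ and $\dot D\theta=\dot D\nu$, and so
\[
0=\ip{G(x)\nu}{\ddot x}+\ip{\dot D\nu}{\dot x},\qquad\ddot x=-G(x)\nu-\nabla f_\lambda(x)-\frac\alpha t\dot x .
\]
Therefore $\|G(x)\nu\|^2=O(\rho\|\nu\|)$. Now \eqref{aff} gives $\nu=O(\rho)$, and the bound on $\ddot x$ follows.
\end{proof}

\subsection{Improper limits}
\begin{theorem}\label{thm:cont}
Let $\alpha>0$, and let a solution of \eqref{MAVD} converge to a regular improper point $z$. Then $x(t)=z$ for all large $t$, or $z$ is resonant.
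\end{theorem}
\begin{proof}
Suppose that the first alternative fails, so that $\rho(t)>0$ for all $t$. For $\tau\ge0$ and large integers $k$, put
\[
\xi_k(\tau):=\frac{x(k+\tau)-z}{\rho(k)},\qquad\nu_k(\tau):=\frac{\theta(k+\tau)-\lambda}{\rho(k)}.
\]
By Lemma~\ref{lem:weights} and the monotonicity of $\rho$, these functions are bounded in $W^{2,\infty}(0,\infty)$ and $L^\infty(0,\infty)$, respectively. Along a subsequence, $\xi_k\to\xi$ locally in $C^1$ and $\nu_k\to\nu$ weakly$^*$. The limits are bounded, and $(\xi(0),\dot\xi(0))\ne0$. From \eqref{ode}, \eqref{above} and $\theta\ge0$ we obtain
\[
\ddot\xi+H\xi+A\nu=0,\qquad A^\top\xi\ge0,\qquad q:=(\nu_i)_{i\notin I}\ge0.
\]
By Lemma~\ref{lem:B}, $\xi$ takes values in $T$ and $p:=B^\top\xi\ge0$. Projecting onto $T$ gives $\ddot\xi+H_T\xi+Bq=0$. Multiply by $e^{\zeta\tau}$, $\zeta<0$, and integrate. The measures with densities $p$ and $q$ then satisfy \eqref{PSQ} with
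\[
S(\zeta)=B^\top(\zeta^2\Id+H_T)^{-1}B,\qquad U(\zeta)=B^\top(\zeta^2\Id+H_T)^{-1}\big(\dot\xi(0)-\zeta\xi(0)\big).
\]
Since $B$ is injective, Lemma~\ref{lem:pos} applies. It shows that $\hat p$ and $\hat q$ grow at most polynomially as $\zeta\to+\infty$. For nonnegative densities this forces $p=q=0$.

Hence $\xi$ is a nonzero solution of $\ddot\xi+H_T\xi=0$ with values in $\ker B^\top$. Its components in the eigenspaces of $H_T$ oscillate with distinct frequencies, so each of them lies in $\ker B^\top$. One of them is nonzero, and so $z$ is resonant.
\end{proof}

\section{Algorithm}\label{sec:alg}
We consider \eqref{MAG} with $x_1=x_0$, a step $0<s<1/L$, and a fixed sequence $\beta_k\in[0,1]$ that converges to some $\beta$. The factors \eqref{GM} are of this form with $\beta=1$, because $t_k$ increases to infinity with bounded increments \cite[Lemma 4.1]{yin}.

Replacing $F$ by $sF$ changes none of the notions in Definition~\ref{def:reg}. \emph{Except where $s$ is displayed, we normalize $s=1$}, so that $L<1$. With $v_k:=x_k-x_{k-1}$, the iteration is then equivalent to
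\begin{equation}\label{iter}
v_{k+1}=\beta_kv_k-g_k,\qquad g_k=G(y_k)\theta^k,\qquad\theta^k\in\operatorname*{arg\,max}_{\theta\in\Delta^m}\ip{G(y_k)\theta}{v_{k+1}}.
\end{equation}

\subsection{Properties of the generated sequence}
\begin{lemma}\label{lem:descent}
Let $\mu\,\Id\preceq\nabla^2\varphi\preceq L\,\Id$ with $0\le\mu\le L<1$. For all $x,v,v'\in\R^n$ and $\gamma\in[0,1]$, with $y=x+\gamma v$ and $g=\gamma v-v'$,
\[
\varphi(x+v')+\tfrac12\|v'\|^2\le\varphi(x)+\tfrac{1-\mu}2\|v\|^2-\tfrac{1-L}2\|g\|^2+\ip{\nabla\varphi(y)-g}{v'}.
\]
\end{lemma}
\begin{proof}
Taylor's formula at $y$ gives $\varphi(x+v')-\varphi(x)\le\ip{\nabla\varphi(y)}{v'}+\frac L2\|g\|^2-\frac{\mu\gamma^2}2\|v\|^2$. Now use $2\ip g{v'}=\gamma^2\|v\|^2-\|v'\|^2-\|g\|^2$ and $\gamma\le1$.
\end{proof}
Put $\W_k^i:=f_i(x_k)+\frac12\|v_k\|^2$. Lemma~\ref{lem:descent} and \eqref{iter} give the following form of the energy inequality of \cite{sp1,yin}, where $\mu=0$ if Assumption~\ref{A2} is not made:
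\begin{equation}\label{energy}
\W_{k+1}^i\le\W_k^i-\tfrac\mu2\|v_k\|^2-\tfrac{1-L}2\|g_k\|^2.
\end{equation}
If $x_k\to z$, it follows that $\W_k^i\ge f_i(z)$. For a multiplier $\lambda$ at $z$, define the nonincreasing sequence $\rho_k\ge0$ by
\[
\rho_k^2:=\sum_i\lambda_i\big(\W_k^i-f_i(z)\big).
\]
If $z$ is regular or Assumption~\ref{A2} holds, then $\rho_k\asymp\|x_k-z\|+\|v_k\|$ for large $k$. For a scalar counterpart of the next lemma, see \cite{lishi}.

\begin{lemma}\label{lem:linear}
Under Assumption~\ref{A2}, $\{x_k\}$ converges to a Pareto point, and $\rho_k\to0$ geometrically.
\end{lemma}
\begin{proof}
By \eqref{energy}, $\{x_k\}$ is bounded and $v_k,g_k\to0$. Let $z$ be a cluster point. Then $0\in C(z)$ and $\W_k^i\downarrow f_i(z)$, so we may define $\rho_k$ with this $z$. Since $x_{k+1}=y_k-g_k$, we have $\|\nabla f_{\theta^k}(x_{k+1})\|\le2\|g_k\|$. Strong convexity gives
\begin{align*}
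\tfrac\mu2\|x_{k+1}-z\|^2&\le f_{\theta^k}(z)-f_{\theta^k}(x_{k+1})+2\|g_k\|\|x_{k+1}-z\|\\
&\le\tfrac12\|v_{k+1}\|^2+2\|g_k\|\|x_{k+1}-z\|.
\end{align*}
With $\|v_{k+1}\|\le\|v_k\|+\|g_k\|$ and \eqref{energy}, this yields constants $K_1,K_2$ such that
\[
\rho_{k+1}^2\le K_1(\|v_k\|^2+\|g_k\|^2)\le K_2(\rho_k^2-\rho_{k+1}^2).\qedhere
\]
\end{proof}

We also need two standard facts on quadratic programs (cf.\ \cite{hager}), whose short proof we include.
\begin{lemma}\label{lem:QP}
Consider the problem $\min_{\theta\in\Delta^m}\|G\theta-w\|^2$ with data $(G,w)$.
\begin{itemize}
\item[(i)] For fixed $(G,w)$ and $\epsilon:=\|\tilde G-G\|+\|\tilde w-w\|\le1$, we have $\proj_{\tilde G\Delta^m}(\tilde w)-\proj_{G\Delta^m}(w)=O(\epsilon)$.
\item[(ii)] If the columns of $G$ are affinely independent, then the minimizer is unique and is a Lipschitz function of the data near $(G,w)$.
\end{itemize}
\end{lemma}
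\begin{proof}
Let $\tilde\theta$ be optimal for $(\tilde G,\tilde w)$. The optimal set for $(G,w)$ is the polyhedron $\{\theta\in\Delta^m:G\theta=\proj_{G\Delta^m}(w)\}$. By Hoffman's error bound \cite{hoffman}, it contains a point $\theta$ with $\|\tilde\theta-\theta\|\le\kappa\|G(\tilde\theta-\theta)\|$, where $\kappa$ depends only on $G$. Adding the two optimality conditions gives
\[
\|G(\tilde\theta-\theta)\|^2\le\ip{G^\top(G\tilde\theta-w)-\tilde G^\top(\tilde G\tilde\theta-\tilde w)}{\tilde\theta-\theta}=O(\epsilon\|\tilde\theta-\theta\|).
\]
Hence $\tilde\theta-\theta=O(\kappa^2\epsilon)$, which proves (i). In case (ii), $\kappa$ can be chosen uniformly near $G$.
\end{proof}
The weight $\theta^k$ is the minimizer for $(G(y_k),\beta_kv_k)$, and $\lambda$ is the minimizer for $(G(z),0)$. So at a regular limit,
\begin{equation}\label{theta}
\theta^k-\lambda=O(\rho_k).
\end{equation}

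\subsection{Improper limits}
\begin{theorem}\label{thm:disc}
Let $\{x_k\}$ converge to a regular improper point $z$, and let $h_1$ be the least eigenvalue of $H_T$. Suppose that
\begin{equation}\label{threshold}
\beta>\frac{1-\sqrt{sh_1}}{1+\sqrt{sh_1}},
\end{equation}
which is always true for \eqref{GM}. Then $x_k=z$ for all large $k$, or $z$ is resonant.
\end{theorem}
\begin{proof}
Let $s=1$ and suppose that $\rho_k>0$ for all $k$. By \eqref{theta} and a diagonal argument, along a subsequence of $k$,
\[
\rho_k^{-1}\big(x_{k+j}-z,\ v_{k+j},\ \theta^{k+j}-\lambda\big)\to(\xi_j,w_j,\nu_j)\qquad\text{for every }j\ge0.
\]
The limits are bounded in $j$, we have $(\xi_0,w_0)\ne0$, and \eqref{iter} gives
\begin{equation}\label{blow}
\xi_{j+1}=\xi_j+w_{j+1},\qquad w_{j+1}=\beta w_j-H(\xi_j+\beta w_j)-A\nu_j.
\end{equation}
Moreover, for $j\ge0$,
\[
q_j:=(\nu_{j,i})_{i\notin I}\ge0,\qquad A^\top\xi_j\ge0,\qquad A^\top w_j\le0.
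\]
The second inequality comes from $\W_l^i\ge f_i(z)$. The third comes from $\ip{\nabla f_i(y_{l-1})-g_{l-1}}{v_l}\le0$ and $g_l\to0$. By Lemma~\ref{lem:B}, $\xi_j,w_j\in T$ and $p_j:=B^\top\xi_j\ge0$.

We claim that $(\xi_0,\xi_1)\ne0$. Otherwise \eqref{blow} gives $\beta(\Id-H)w_0=A\nu_0$, and therefore $\beta\ip{(\Id-H)w_0}{w_0}=\ip{q_0}{B^\top w_0}\le0$. Since $\beta>0$ and $H\prec\Id$, we get $w_0=0$, a contradiction.

Put $N:=\Id-H_T$ and $\xi_{-1}:=\xi_0-w_0$. Projecting \eqref{blow} onto $T$ yields
\begin{equation}\label{rec}
\xi_{j+1}=(1+\beta)N\xi_j-\beta N\xi_{j-1}-Bq_j,\qquad j\ge0.
\end{equation}
Let $M(\omega):=\Id-(1+\beta)\omega N+\beta\omega^2N$. Condition \eqref{threshold} says that $(1+\beta)^2(1-h)<4\beta$ for every eigenvalue $h$ of $H_T$. Hence $M(\omega)\succ0$ for all real $\omega$. Multiply \eqref{rec} by $\omega^{j+1}$, where $\omega=e^\zeta<1$, and sum over $j\ge0$. The series $\hat p=\sum_jp_j\omega^j$ and $\hat q=\sum_jq_j\omega^j$ then satisfy \eqref{PSQ} with
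\[
S=\omega B^\top M(\omega)^{-1}B,\qquad U=B^\top M(\omega)^{-1}(\xi_0-\beta\omega N\xi_{-1}).
\]
As $\omega\to\infty$, we have $\|S\|+\|U\|=O(1/\omega)$ and $\|S^{-1}\|=O(\omega)$. By Lemma~\ref{lem:pos}, $\hat q$ stays bounded and $\hat p\to0$. Since the coefficients are nonnegative, $q_j=0$ for $j\ge1$ and $p_j=0$ for $j\ge0$.

Thus $(\xi_j)_{j\ge0}$ is a nonzero sequence in $\ker B^\top$ that solves the homogeneous form of \eqref{rec} for $j\ge1$. Its component in the eigenspace of $h$ is a combination of the powers of two nonreal conjugate numbers of modulus $\sqrt{\beta(1-h)}$. These moduli are distinct for distinct $h$, so each component lies in $\ker B^\top$. Hence $z$ is resonant.
\end{proof}

\begin{remark}
Condition \eqref{threshold} cannot be relaxed. Take $n=1$, $f_1=x^2/2$, $f_2=f_1+x$, $s<1$, $x_0>0$ and $\beta_k\equiv\beta\le\frac{1-\sqrt s}{1+\sqrt s}$. The scalar method for $f_1$ has real characteristic roots $0\le r_2\le r_1<1$, with $r_1>0$. It satisfies
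\[
x_{k+1}-r_2x_k=r_1^k(1-r_2)x_0>0,\qquad v_{k+1}-r_2v_k=-r_1^{k-1}sx_0<0.
\]
So it decreases strictly to $0$, and by \eqref{iter} it coincides with \eqref{MAG}. The limit $0$ is improper and not resonant.

The resonant alternative is also needed. For $n=2$, $f_1=\|x\|^2/2$, $f_2=f_1+\ip{(1,0)}x$ and $x_0=(0,1)$, the scalar accelerated dynamics for $f_1$ solve \eqref{MAVD} and \eqref{MAG} with \eqref{GM}. They converge to the improper point $0$ without stopping.
\end{remark}

\begin{corollary}\label{cor:quad}
Let the $f_i$ be strongly convex quadratics all of whose Pareto points are regular, and suppose that no improper point is resonant. Let $\beta=1$. Then, for all but countably many $s\in(0,1/L)$, the limit of \eqref{MAG} is proper for almost every $x_0$.
\end{corollary}
\begin{proof}
The improper points are the image of the relative boundary of $\Delta^m$ under the smooth map $\lambda\mapsto\arg\min f_\lambda$. They form a null set $\mathcal N$, because $m-2<n$. By Theorem~\ref{thm:disc}, it suffices to show that $\{x_0:y_k\in\mathcal N\}$ is null for each $k$.

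By Carath\'eodory's theorem, the projection in step $l$ lies in the relative interior of the convex hull of an affinely independent family $\{\nabla f_i(y_l):i\in J_l\}$. It is then the projection onto the affine hull of this family. So
\[
v_{l+1}=\Pi_l\big(\beta_lv_l-s\nabla f_i(y_l)\big),\qquad i\in J_l,
\]
where $\Pi_l$ projects onto the orthogonal complement of the differences of the family. Each of the finitely many choices of $J_1,\dots,J_{k-1}$ thus defines a rational map $y_k=R(x_0,s)$. For $x_0$ near the Pareto set, $R$ is defined at $(x_0,0)$ by regularity, and $R(x_0,0)=x_0$. Hence $\det\partial_{x_0}R$ is a nonzero rational function. For all but finitely many $s$, the map $R(\cdot,s)$ is therefore a local diffeomorphism outside a null set, and the preimage of $\mathcal N$ is null.
\end{proof}

\subsection{Stability of the limit}
For $m\ge3$ there is a continuum of improper points, and we do not try to remove resonance from all of them at once. We remove it at the limit of a given run. For this we must change the Hessian by much more than we move the limit, which the next estimate allows.

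\begin{lemma}\label{lem:stab}
Let $F\in C^3$ satisfy Assumption~\ref{A2}, and let the run from $x_0$ have a regular limit $z$. There are $K,\epsilon_0>0$ with the following property. If $\tilde F=F+E$ satisfies Assumptions~\ref{A1} and~\ref{A2} with the same $\mu,L$, and $\|\tilde x_0-x_0\|+\|E\|_{C^2}\le\epsilon_0$, then the run for $\tilde F$ from $\tilde x_0$ satisfies
\[
\sup_k\|\tilde x_k-x_k\|\le K\eta,\qquad\eta:=\|\tilde x_0-x_0\|+\sqrt{\|E\|_{C^1}\|E\|_{C^2}}.
\]
\end{lemma}
\begin{proof}
Let $\delta$ denote a perturbed quantity minus the unperturbed one. In particular, $\delta G_k=\tilde G_k-G_k$, where $\tilde G_k=\tilde G(\tilde y_k)$ and $G_k=G(y_k)$. Put $d_k:=\|\delta x_k\|+\|\delta v_k\|+\eta$. All constants below are independent of $E$ and $\tilde x_0$.

Since $\|E\|_{C^1}\le\eta$, we have $\delta G_k=O(d_k)$. By Lemma~\ref{lem:QP}(i) and induction, $d_k=O(\eta)$ for each fixed $k$ and small $\eta$. By Lemma~\ref{lem:QP}(ii) at $(G(z),0)$, there are $k_0$ and $\epsilon_1>0$ such that, uniformly,
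\begin{equation}\label{range}
\|\delta\theta^k\|+\|\delta v_{k+1}\|=O(d_k)\qquad\text{whenever }k\ge k_0\text{ and }d_k\le\epsilon_1.
\end{equation}
Let $\lambda$ be the multiplier of $F$ at $z$, and define
\[
\varphi(\xi):=\tilde f_\lambda(z+\xi),\qquad V_k:=\varphi(\delta x_k)-\min\varphi+\tfrac12\|\delta v_k\|^2+\eta^2.
\]
As $\|\nabla\varphi(0)\|\le\eta$, the minimizer of $\varphi$ has norm at most $\eta/\mu$. Thus $V_k\asymp d_k^2$. We have $\beta_k\delta v_k-\delta v_{k+1}=\delta G_k\theta^k+\tilde G_k\delta\theta^k$, so Lemma~\ref{lem:descent} gives
\begin{equation}\label{dV}
V_{k+1}-V_k\le\ip{\nabla\varphi(\delta y_k)-\delta G_k\theta^k}{\delta v_{k+1}}-\ip{\tilde G_k\delta\theta^k}{\delta v_{k+1}}.
\end{equation}
We estimate both terms in the range \eqref{range}. By \eqref{iter}, $\ip{\tilde G_k\delta\theta^k}{\tilde v_{k+1}}\ge0\ge\ip{G_k\delta\theta^k}{v_{k+1}}$. Hence
\[
-\ip{\tilde G_k\delta\theta^k}{\delta v_{k+1}}\le\ip{\delta G_k\delta\theta^k}{v_{k+1}}=O(\rho_kd_k^2).
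\]
For the first term, use $\nabla f_\lambda(z)=0$ and $E_\lambda:=\sum_i\lambda_iE_i$ to write
\begin{align*}
\delta G_k\theta^k-\nabla\varphi(\delta y_k)={}&\delta G_k(\theta^k-\lambda)\\
&+\big[\nabla f_\lambda(y_k+\delta y_k)-\nabla f_\lambda(y_k)-\nabla f_\lambda(z+\delta y_k)+\nabla f_\lambda(z)\big]\\
&+\big[\nabla E_\lambda(y_k+\delta y_k)-\nabla E_\lambda(z+\delta y_k)\big].
\end{align*}
The first two lines are $O(\rho_kd_k)$, by \eqref{theta} and $F\in C^3$. The third has norm at most
\[
\min\{2\|E\|_{C^1},\ \|E\|_{C^2}\|y_k-z\|\}=O(\sqrt{\rho_k}\,\eta).
\]
So \eqref{dV} gives $V_{k+1}\le(1+K_1\sqrt{\rho_k})V_k$ in the range \eqref{range}. By Lemma~\ref{lem:linear}, $\prod_k(1+K_1\sqrt{\rho_k})<\infty$. Since $V_{k_0}=O(\eta^2)$ and $\eta\le\epsilon_0$, induction shows that, for small $\epsilon_0$, the condition $d_k\le\epsilon_1$ persists and $d_k=O(\eta)$ uniformly in $k$.
\end{proof}

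\subsection{Generic proper Pareto optimality}
Fix an integer $r\ge3$, numbers $0<\mu<L<1/s$, and $F^0\in C^r(\R^n;\R^m)$. Let $\X$ be the closure of $C_c^\infty(\R^n;\R^m)$ in the $C^r$ norm, a separable Banach space. Let $\U$ be the set of $F\in F^0+\X$ such that
\begin{itemize}
\item the eigenvalues of all $\nabla^2f_i(x)$ lie in a compact subinterval of $(\mu,L)$, and
\item every Pareto point of $F$ is regular.
\end{itemize}
The set $\U$ is open, because $\arg\min f_\lambda$ is continuous in $(F,\lambda)$ and $\Delta^m$ is compact. A Borel subset of $F^0+\X$ is \emph{Gaussian null} \cite{phelps} if it is null for every Gaussian measure of full support.

\begin{theorem}\label{thm:main}
Let $\beta>\frac{1-\sqrt{s\mu}}{1+\sqrt{s\mu}}$; for instance, let $\beta_k$ be given by \eqref{GM}. For $F\in\U$, let $\Omega(F)$ be the set of starting points from which \eqref{MAG} converges to a properly Pareto optimal solution. Then $\Omega(F)$ is open. Moreover,
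\[
\mathcal G:=\{F\in\U:\ \R^n\setminus\Omega(F)\text{ has Lebesgue measure zero}\}
\]
is a dense $G_\delta$ subset of $\U$, and $\U\setminus\mathcal G$ is Gaussian null.
\end{theorem}

The proof uses a Steinhaus-type criterion. Call a Borel set $\mathcal B\subset F^0+\X$ \emph{thin} if, for each $F\in\mathcal B$, there is a nonempty open set of directions $E\in\X$ each of which satisfies $F+tE\notin\mathcal B$ for all sufficiently small $t>0$.

\begin{lemma}\label{lem:thin}
Thin sets are Gaussian null.
\end{lemma}
\begin{proof}
Let $\gamma$ be a Gaussian measure of full support. Its Cameron--Martin space is dense in $\X$. For $E$ in that space, the translates of $\gamma$ by $tE$, $|t|\le1$, have densities bounded in $L^2(\gamma)$ \cite[Sections 2.4 and 3.6]{bogachev}. Approximating indicators by bounded continuous functions, we get $\gamma(\mathcal S\,\triangle\,(\mathcal S+tE))\to0$ as $t\to0$, for every Borel set $\mathcal S$.

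Let $E$ run through a countable dense set of such vectors, and $j$ through the positive integers. A thin set $\mathcal B$ is the union of the Borel sets
\[
\mathcal S_{E,j}:=\{F\in\mathcal B:F+E/l\notin\mathcal B\text{ for all integers }l\ge j\}.
\]
Each $\mathcal S_{E,j}$ is disjoint from $\mathcal S_{E,j}+E/l$ for $l\ge j$, so it is $\gamma$-null.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:linear} and~\ref{lem:stab}, the points $y_k$ and the limit $z$ are continuous functions of $(F,x_0)\in\U\times\R^n$. So is the unique multiplier $\lambda$. Hence the set $\mathcal Z$ of pairs $(F,x_0)$ with an improper limit is closed in $\U\times\R^n$, and $\Omega(F)$ is open.

Fix $x_0$. For $k\ge1$ and $1\le j\le m$, and for nonempty index sets $I\not\ni j$, consider the Borel sets
\begin{align*}
\mathcal A_{k,j}&:=\big\{F\in\U:\ y_k\notin\{y_1,\dots,y_{k-1}\},\ \ 0\in\conv\{\nabla f_i(y_k):i\ne j\}\big\},\\
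\mathcal B_{I,j}&:=\big\{F\in\U:\ \lambda\text{ has support }I,\ \ H_T\text{ has an eigenvector orthogonal to }\nabla f_j(z)\big\}.
\end{align*}
By Theorem~\ref{thm:disc}, these countably many sets cover $\{F:(F,x_0)\in\mathcal Z\}$. Indeed, a resonant improper limit puts $F$ in some $\mathcal B_{I,j}$, and if the run stops at $z$ we take the first $k$ with $y_k=z$. We show that all these sets are thin.

\medskip\noindent\emph{Step 1: $\mathcal A_{k,j}$ is thin.}
Let $F\in\mathcal A_{k,j}$. The $m-1\le n$ vectors $\nabla f_i(y_k)$, $i\ne j$, are linearly dependent, so some unit vector $u$ is orthogonal to all of them. Choose $\psi\in C_c^\infty$ that vanishes near $y_1,\dots,y_{k-1}$ and has $\nabla\psi(y_k)=u$. Put $E^0:=(\psi,\dots,\psi)$, and let $\|E-E^0\|_{C^r}<\epsilon$.

By Lemma~\ref{lem:stab}, the run for $F+t(E-E^0)$ satisfies $\|\tilde y_l-y_l\|\le3K\epsilon t$. For small $t$, the function $\psi$ vanishes near $\tilde y_1,\dots,\tilde y_{k-1}$. Therefore $\tilde y_k$ is also the $k$th extrapolated point for $F+tE$. For $i\ne j$, as $t\downarrow0$,
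\[
\ip u{\nabla(f_i+tE_i)(\tilde y_k)}=t\big(1+O(\epsilon)+o(1)\big).
\]
For a fixed small $\epsilon$ this is positive for all small $t$, and so $F+tE\notin\mathcal A_{k,j}$.

\medskip\noindent\emph{Step 2: $\mathcal B_{I,j}$ is thin.}
Let $F\in\mathcal B_{I,j}$ and $d:=\dim T$. For a matrix $G$ near $A$, let $T(G)$ be the orthogonal complement of the differences of its columns with indices in $I$. It has dimension $d$. When $G$ is the gradient matrix at a regular point with support $I$, it is the space $T$ of Definition~\ref{def:reg}. By Lemma~\ref{lem:B}, the projection of the $j$th column onto $T(G)$ is nonzero. So we can choose an $n\times d$ matrix $Z(G)$, smooth in $G$, whose columns are an orthonormal basis of $T(G)$ and whose first column is parallel to this projection.

Let $\mathbf e:=(1,0,\dots,0)^\top\in\R^d$. On symmetric $d\times d$ matrices consider the Kalman determinant
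\[
\chi(P):=\det[\mathbf e,P\mathbf e,\dots,P^{d-1}\mathbf e].
\]
It vanishes whenever $P$ has an eigenvector orthogonal to $\mathbf e$. It is not the zero polynomial, since it equals $1$ on tridiagonal matrices with unit off-diagonal entries. Put $P_0:=Z(A)^\top HZ(A)$. Choose a symmetric $Y$ at which the lowest-degree nonzero homogeneous part of $\chi(P_0+\cdot)$ does not vanish. Then there is $\epsilon_2>0$ such that
\begin{equation}\label{chi}
\chi(P_0+tY')\ne0\qquad\text{for }0<t\le\epsilon_2,\quad\|Y'-Y\|\le\epsilon_2.
\end{equation}
Take $\psi\in C_c^\infty$ with $\nabla^2\psi(0)=Z(A)YZ(A)^\top$. For $0<\sigma<1$, let all components of $E^\sigma$ be $\sigma^2\psi((\cdot-z)/\sigma)$, and let $\|E-E^\sigma\|_{C^r}<\sigma$. Then $\|E\|_{C^1}=O(\sigma)$ and $\|E\|_{C^2}=O(1)$. Here and below, the constants in $O(\cdot)$ do not depend on $\sigma$, $E$ or $t$.

Let tildes refer to the limit of the run for $F+tE$. Lemma~\ref{lem:stab} gives $\tilde z-z=O(t\sqrt\sigma)$ for small $t$, and hence $\tilde A-A=O(t\sqrt\sigma)$. From $A(\tilde\lambda-\lambda)=(A-\tilde A)\tilde\lambda$ and \eqref{aff}, we also get $\tilde\lambda-\lambda=O(t\sqrt\sigma)$. Since $F\in C^3$,
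\[
\tilde H=\nabla^2f_{\tilde\lambda}(\tilde z)+t\nabla^2E_{\tilde\lambda}(\tilde z)=H+t\nabla^2\psi(0)+O(t\sqrt\sigma)+o(t),
\]
where $o(t)$ refers to $t\downarrow0$ with $E$ fixed. Consequently,
\[
Z(\tilde A)^\top\tilde HZ(\tilde A)=P_0+t\big(Y+O(\sqrt\sigma)+o(1)\big).
\]
Fix $\sigma$ so that the term $O(\sqrt\sigma)$ has norm below $\epsilon_2/2$. By \eqref{chi}, $\chi$ does not vanish at this matrix for small $t>0$. Thus $F+tE\notin\mathcal B_{I,j}$.

\medskip\noindent\emph{Step 3: conclusion.}
Let $\gamma$ be a Gaussian measure of full support. By Lemma~\ref{lem:thin}, the set $\{F:(F,x_0)\in\mathcal Z\}$ is $\gamma$-null for every $x_0$. Fubini's theorem gives $\gamma(\U\setminus\mathcal G)=0$. In particular, $\mathcal G$ is dense in $\U$. For $l\ge1$, let $\U_l$ consist of those $F\in\U$ for which the compact set $\{x_0:\|x_0\|\le l,\ (F,x_0)\in\mathcal Z\}$ has measure less than $1/l$. Since $\mathcal Z$ is closed and Lebesgue measure is outer regular, $\U_l$ is open. Finally, $\mathcal G=\bigcap_l\U_l$.
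\end{proof}

\begin{remark}
If $n\ge\max\{m,2m-3\}$, almost every linear perturbation of a strongly convex problem has only regular Pareto points \cite[Theorem 4.1]{hamada}. Cutting off such perturbations outside a large ball shows that the second condition defining $\U$ is dense among problems satisfying the first. In these dimensions, the Baire statement of Theorem~\ref{thm:main} therefore needs no regularity hypothesis.
\end{remark}

\begin{corollary}
Let $F\in\U$ and $x_0\in\Omega(F)$. Then $\theta^k>0$ for all large $k$, so the subproblem eventually reduces to a linear system. Moreover, for every $i$,
\[
|f_i(x_k)-f_i(z)|=O\big(\|x_k-z\|^2+\|x_k-x_{k-1}\|^2\big).
\]
\end{corollary}
\begin{proof}
The first claim follows from \eqref{theta} and $\lambda>0$. The second follows from $0\le\W_k^i-f_i(z)\le\rho_k^2/\lambda_i$.
\end{proof}

\subsection{Comparison with steepest descent}
\begin{theorem}\label{thm:MSD}
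For all $F$ in an open dense subset of $\U$, there is a nonempty open set of starting points from which \eqref{MSD} converges to an improper point.
\end{theorem}
\begin{proof}
Let $\lambda:=\frac1{m-1}(1,\dots,1,0)$ and $z:=\arg\min f_\lambda$. Suppose that the least eigenvalue $h$ of $H_T$ is simple and has a unit eigenvector $u$ with $\ip{\nabla f_m(z)}u>0$. This condition on $F$ is open. It is also dense. Indeed, $\Pi_T\nabla f_m(z)\ne0$, and adding to all objectives one function with zero gradient at $z$ produces any small symmetric change of $H_T$ while fixing $z$ and $G(z)$.

For $x$ near $z$, let $g(x)$ be the point of least norm in the affine hull of $\nabla f_1(x),\dots,\nabla f_{m-1}(x)$. Its barycentric coordinates are close to $\frac1{m-1}$, hence positive. We have $g(x)=\Pi(x)\nabla f_\lambda(x)$, where the orthogonal projector $\Pi(x)$ is $C^1$ in $x$ and $\Pi(z)=\Pi_T$. So $g$ is $C^1$, $g(z)=0$ and $Dg(z)=\Pi_TH$. Using $g(x)=\Pi(x)g(x)$, we obtain
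\[
g(x-g(x))=(\Id-H_T)\Pi_Tg(x)+o(\|g(x)\|)\qquad\text{as }x\to z.
\]
The symmetric map $(\Id-H_T)\Pi_T$ has the simple dominant eigenvalue $1-h\in(0,1)$, with eigenvector $u$. Let $\Gamma:=\{w:\|w-\ip uwu\|<\epsilon\ip uw\}$, with $\epsilon$ so small that $\ip{\nabla f_m(z)}w\ge c_2\|w\|$ on $\Gamma$ for some $c_2>0$. For $x$ in a small ball around $z$, the condition $g(x)\in\Gamma$ then implies
\[
g(x-g(x))\in\Gamma,\qquad\|g(x-g(x))\|\le\big(1-\tfrac h2\big)\|g(x)\|,\qquad\ip{\nabla f_m(x)}{g(x)}\ge\|g(x)\|^2.
\]
Since $\ip{\nabla f_i(x)}{g(x)}=\|g(x)\|^2$ for $i<m$, the last inequality gives $g(x)=\proj_{C(x)}(0)$.

Let $x_0$ be close to $z$ with $g(x_0)\in\Gamma$. By induction, \eqref{MSD} reads $x_{k+1}=x_k-g(x_k)$, has total length at most $2\|g(x_0)\|/h$, and stays in the ball. Its limit is a zero of $g$, so the last entry of its multiplier is zero and it is improper. These starting points form an open set. It contains $z+\tau u$ for small $\tau>0$, because $g(z+\tau u)=\tau hu+o(\tau)$.
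\end{proof}

\begin{remark}
The conclusions of Theorems~\ref{thm:main} and~\ref{thm:MSD} hold simultaneously on a dense $G_\delta$ subset of $\U$. For \eqref{MAVD} we have proved only the alternative of Theorem~\ref{thm:cont}; a generic statement along the same lines would require an analogue of Lemma~\ref{lem:stab}. Limits at which the gradients are affinely dependent, and in particular the case $m>n+1$, are not covered.
\end{remark}

\end{document}
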